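# Dimension Dependence of the Infinity-Norm Residual in First-Order and Other Local Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common stopping rule for linear and convex quadratic programs requires every coordinate of the KKT residual to be small. We determine, up to logarithmic factors, how quickly a *local* method can meet it. A method has radius $K$ if each output coordinate depends only on the problem vectors within distance $K$ in the sparsity graph. This covers $K$ matrix-vector products combined with arbitrary prescribed elementwise steps. Consider problems with $d$ primal and dual variables, bounded absolute row sums, and a solution with bounded entries. For $K$ up to a constant fraction of $d$, the best worst-case residual is of order $\min\{1,d^{1/3}/K^{4/3}\}$, within a factor $O(\log^5 d)$. In particular, a fixed constant accuracy requires $\Omega(d^{1/4})$ products on sparse linear programs with bounded integer data. This lower bound survives adaptive step sizes and restarts. The upper bound controls the radius only, and not the cost of local computation. Methods with prescribed scalar coefficients need nearly $d^{1/2}$ iterations.

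## 1 Introduction

First-order methods are attractive for large linear programs (LPs) and quadratic programs (QPs) because their iterations are cheap and their classical rates do not mention the dimension. These rates concern Euclidean norms. Solvers such as OSQP [22] test the $\ell_\infty$-norm instead, since a small average error says little about an individual constraint.

Ranjan, Park, Gualandi, Lodi, and Stellato [18] compute the worst-case $\ell_\infty$ residual of a given method on a given parametric family by mixed-integer programming. Their baselines are a Euclidean bound and the same bound divided by $\sqrt d$. For large problems, these two predictions are far apart. If each coordinate starts within a constant of a solution, the first predicts about $\sqrt d$ iterations for an accelerated method, and the second predicts a constant number.

In this paper, we ask what the best method can achieve, allowing arbitrary nonlinear steps and unlimited offline knowledge of the matrices. For local methods, the answer is $d^{1/4}$, up to logarithmic factors.

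### 1.1 The problem

We consider

$$
\begin{array}{ll}
\text{minimize} & (1/2)z^TPz+q^Tz\\
\text{subject to} & Az+r=b,\quad r\in C,\quad z\in Z,
\end{array}
\tag{1}
$$

where $P\succeq0$, $A\in\mathbf R^{m\times n}$, and $C,Z$ are products of nonempty closed intervals. The matrices and intervals are fixed, and the parameter is $x=(q,b)$. Let $y$ be the multiplier and $s=(z,y)\in\mathbf R^d$, with $d=n+m$. The optimality conditions are

$$
0\in F(s,x)=Ms+x+\Gamma(s),\qquad M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix},
$$

where $\Gamma(s)=N_Z(z)\times\{-r\mid r\in C,\ -y\in N_C(r)\}$ and $N$ denotes the normal cone. The operator $\Gamma$ is separable and maximal monotone. The *residual* of $s$ is

$$
\operatorname{res}(s,x)=\inf\{\|e\|_\infty\mid e\in F(s,x)\}.
$$

The scaled fixed-point residuals verified in [18] belong to the optimality operator at the current point. Lower bounds on $\operatorname{res}$ therefore apply to them.

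**Problem class.** We assume that $\sum_j|M_{ij}|\le\Lambda$ for every $i$. We write $X_R$ for the set of parameters that admit a primal-dual solution with $\|s^\star\|_\infty\le R$. Thus $R$ bounds the distance from a cold start.

**Local methods.** The *sparsity graph* joins $i$ and $j$ when $M_{ij}\ne0$. A *method of radius $K$* is a map $x\mapsto s(x)$ in which $s_i(x)$ depends only on the entries $x_j$ with $\operatorname{dist}(i,j)\le K$. The map may depend arbitrarily on $P,A,C,Z$, and $R$.

A product with $P$, $A$, or $A^T$ increases the radius by at most one, and an elementwise step does not increase it. Hence $K$ iterations of projected gradient or the primal-dual hybrid gradient method (PDHG) [4] have radius $O(K)$. This remains true with prescribed momentum, anchors, restarts, diagonal scalings, and learned elementwise maps. The quantity of interest is

$$
\delta^\star(d,K)=\sup_{P,A,C,Z}\ \ \inf_{s(\cdot)\text{ of radius }K}\ \ \sup_{x\in X_R}\operatorname{res}(s(x),x),
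$$

where the outer supremum is over problems of dimension $d$ that satisfy the row-sum bound.

### 1.2 Related works

**Algorithm verification.** Ranjan and Stellato [19] introduced verification for parametric QPs and proved it NP-hard. The exact formulation in [18] treats the $\ell_\infty$-norm. Both evaluate one method on one family, while our bounds concern all local methods.

**Euclidean rates.** Halpern iteration reduces the Euclidean fixed-point residual at rate $1/K$ [13], and this is optimal [17]. Related lower bounds cover linear equations [15], bilinear saddle-point problems [16], and Euclidean KKT residuals of linear-span methods for LP [5]. These bounds use chains along which information travels one position per iteration. With a bounded solution, a chain of length $K$ forces an $\ell_\infty$ residual of order only $1/K$, because the error can be spread along it.

**Non-Euclidean rates.** Sherman [21] solves $\ell_\infty$ regression over a box with only logarithmic dependence on the dimension. His method handles constraint violations, but does not enforce complementarity in each coordinate. Our construction relies on that additional requirement. The oracle bounds in [3, 10] concern objective accuracy.

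**Distributed optimization.** Locality is a standard source of lower bounds on communication rounds [20]. Packing and covering LPs can be approximated with logarithmic radius by averaging local solutions [12], and constant radius does not suffice for max-min LPs [8]. Our upper bound borrows this averaging idea and the graph decomposition of [14]. We know of no earlier lower bound that is polynomial in $d$ and holds for all local methods on the class above at constant accuracy.

### 1.3 Relation to performance estimation

The performance estimation problem (PEP) [6, 23] gives Euclidean worst-case bounds. On our class, the Euclidean initial distance is at most $R\sqrt d$. For LP, Halpern PDHG therefore has residual $O(\Lambda R\sqrt d/K)$ [13], and its root-mean-square residual is $O(\Lambda R/K)$. The table compares these rates with ours. It omits logarithmic factors, and each rate is capped at one.

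| | Residual divided by $\Lambda R$ | $K$ for a small constant accuracy |
|---|---|---|
| Euclidean bound divided by $\sqrt d$ (unattainable in $\ell_\infty$) | $1/K$ | $1$ |
| Best local method | $d^{1/3}/K^{4/3}$ | $d^{1/4}$ |
| Best method for LP with prescribed scalar coefficients | $d^{1/2}/K$ | $d^{1/2}$ |

### 1.4 Our contributions

**Theorem 1.1.** *There are absolute constants $c_0,C_0>0$ such that, for all integers $d,K$ with $1\le K\le c_0d$,*

$$
c_0\min\left\{1,\frac{d^{1/3}}{K^{4/3}}\right\}\ \le\ \frac{\delta^\star(d,K)}{\Lambda R}\ \le\ C_0\min\left\{1,\frac{d^{1/3}\log^5d}{K^{4/3}}\right\}.
$$

- We prove the lower bound with an explicit sparse LP and four parameter values (Section 2). We extend it to methods that adapt through global scalars, and to ADMM with a scalar penalty.
- We prove the upper bound for all problems (1) in the class, with no bound on the number of nonzeros (Section 3). The method solves subproblems exactly, and we make no claim about its arithmetic cost.
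- We show that the unscaled Euclidean bound is tight, up to logarithms, for methods with prescribed scalar coefficients (Section 4).

## 2 Lower bound

**Theorem 2.1.** *Let $0<\epsilon\le1/40$ and $K\ge1$. There are an LP of dimension $O((1+\epsilon K)^4/\epsilon)$ and four parameter values with the following properties.*

1. *All entries of $A,q,b$ lie in $\{0,\pm1,2\}$. The absolute row and column sums of $A$ are at most $14$.*
2. *Each of the four instances has a primal-dual solution with $\|s^\star\|_\infty\le2$.*
3. *Every method of radius $K$ has residual greater than $\epsilon$ on at least one instance.*

The LP has two states, $+1$ and $-1$, and the parameter selects one of them at one end of a long network. A local method would like to interpolate between the states. We arrange that any intermediate state activates many variables that vanish in both exact solutions. A *sensor* amplifies their mean and reports it to a coordinate too distant to react. This rules out interpolation, so the state must cross the whole network.

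### 2.1 Construction

Set $\ell=\lfloor1/(4\epsilon)\rfloor$ and $p=\lfloor K/\ell\rfloor+1$. Let $h$ be the least positive integer with $2^h\ge40\epsilon K$, and put

$$
N=4^h,\qquad \gamma=\epsilon+\epsilon K/2^h\le1/20.
$$

We use the following published fact. For every perfect square $N$, there is an $8$-regular multigraph on $N$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ [9; 11, Theorem 8.2]. We delete its loops. It has at most $4N$ edges and spectral gap greater than $1/2$. Hence any function $\psi$ on its vertices that changes by at most $\epsilon$ along each edge satisfies

$$
\frac1N\sum_a(\psi_a-\bar\psi)^2\le8\epsilon^2,
\tag{2}
$$

where $\bar\psi$ is the mean of $\psi$.

**Network.** For $j=0,\dots,p$ and $i=1,\dots,N$, take a path with vertices $(j,i,t)$, $t=0,\dots,j\ell$. We call $t$ the *position*. The first vertex is a *source* and the last is a *site*. The $N$ sites with index $j$ form the *station* $S_j$.

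Place a copy of the expander on each station. For $j<p$, also join $(j,i,j\ell)$ to $(j+1,i,j\ell)$. The resulting graph has degree at most $10$. Orient the paths toward their sites and the other edges arbitrarily. Let $B$ be the incidence matrix, so that $(B\theta)_e=\theta_a-\theta_{a'}$ for an edge $e$ from $a$ to $a'$.

**Linear program.** There is a free variable $\theta_a$ for each vertex and a free variable $f_e$ for each edge. For each sign $\tau\in\{-1,1\}$, there is a variable $g_a^\tau\ge0$ at each vertex and a variable $v_a^\tau\ge0$ at each site. We read $v_a^\tau$ as zero at other vertices. With multipliers in brackets, the LP is

$$
\begin{array}{lll}
\text{minimize}&\sum_{a,\tau}(\beta_a^\tau g_a^\tau-v_a^\tau)\\
\text{subject to}&B\theta=0&[\nu]\\
&\tau\theta_a\le\beta_a^\tau&[\xi_a^\tau]\\
&v_a^\tau-\tau\theta_a\le1\quad\text{at sites}&[\mu_a^\tau]\\
&(B^Tf)_a+\sum_\tau\tau(v_a^\tau-g_a^\tau)=0&[\varphi_a],
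\end{array}
\tag{3}
$$

together with the sensor equations below.

**Sensors.** For each station $S_j$ and sign $\tau$, take a complete $4$-ary tree of height $h$. Its leaves carry the variables $w_a=v_a^\tau$, $a\in S_j$. Each internal node $o$ has a free variable $w_o$ and the equation

$$
2w_o-\sum_{o'\text{ child of }o}w_{o'}=0\qquad[\lambda_o].
$$

Above the root, attach a path of $K$ further nodes. Each has a free variable and the equation $w_o-w_{\text{child of }o}=0$, with multiplier $\lambda_o$. We call the variable at the top of the path $w_j^\tau$.

**Dual constraints.** Let $\lambda_a^\tau$ be the multiplier at the parent of the leaf $v_a^\tau$. The columns of $f$, $g$, and $v$ give

$$
B\varphi=0,\qquad \tau\varphi_a\le\beta_a^\tau,\qquad \mu_a^\tau\ge1-\tau\varphi_a+\lambda_a^\tau.
\tag{4}
$$

The columns of $w$ give $2\lambda_o=\lambda_{\text{parent of }o}$ in the tree, $\lambda_o=\lambda_{\text{parent of }o}$ on the path, and $\lambda_o=0$ at its top.

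**Parameters.** A vertex is *forced to* $\sigma\in\{-1,1\}$ if $\beta_a^\tau=\tau\sigma$ for both $\tau$. This imposes $\theta_a=\varphi_a=\sigma$. At an unforced vertex, we set $\beta_a^\tau=2$. In instance $x^\sigma_{\rm src}$, only the sources are forced to $\sigma$. In instance $x^\sigma_{\rm all}$, all vertices are forced to $\sigma$.

### 2.2 Analysis

**Lemma 2.1.** *The instances $x^\sigma_{\rm src}$ and $x^\sigma_{\rm all}$ have a common primal-dual solution with entries in $[-2,2]$.*

*Proof.* Set $\theta=\varphi=\sigma\mathbf 1$. Set $\mu_a^\tau=1-\tau\sigma$ at sites, $\xi_a^\tau=1-\tau\sigma$ at sources, and $\nu_e=2\sigma$ on the edges of the source-to-site paths. Set all other variables and multipliers to zero.

The primal constraints, (4), and the sensor conditions hold. The remaining dual constraint comes from $\theta_a$:

$$
(B^T\nu)_a+\sum_\tau\tau\xi_a^\tau-\sum_\tau\tau\mu_a^\tau=0.
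$$

The $\xi$ terms contribute $-2\sigma$ at each source and the $\mu$ terms contribute $2\sigma$ at each site. The flow $\nu$ cancels both. For $j=0$, they cancel each other.

Complementarity holds because $g=v=0$, the source inequalities are tight, and $\mu_a^\tau(1+\tau\sigma)=0$. ∎

At a point with residual at most $\epsilon$, every primal and dual constraint is violated by at most $\epsilon$. Moreover, an inequality with a positive multiplier is tight up to $\epsilon$. We use only these two facts. Bars denote means over a station.

**Lemma 2.2 (Sensor).** *If the residual is at most $\epsilon$, then $|\lambda_a^\tau|\le\gamma$ at every site, and $|2^{-h}w_j^\tau-\bar v_j^\tau|\le\gamma$ for every $j,\tau$.*

*Proof.* Summing the dual equations down the path bounds the multiplier just above the root by $K\epsilon$. In the tree, $|\lambda_o|\le(|\lambda_{\text{parent of }o}|+\epsilon)/2$. After $h$ levels, this gives $2^{-h}K\epsilon+\epsilon=\gamma$.

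At a tree node of height $k\ge1$, the value $2^{-k}w_o$ differs by at most $2^{-k-1}\epsilon$ from the mean of $2^{-(k-1)}w_{o'}$ over its children. Hence $|2^{-h}w_{\rm root}-\bar v_j^\tau|\le\epsilon/2$. The path equations give $|w_j^\tau-w_{\rm root}|\le K\epsilon$. ∎

**Lemma 2.3 (Intermediate states).** *If the residual is at most $\epsilon$ and $|\bar\theta_j+\bar\varphi_j|\le1/2$, then $\bar v_j^\tau\ge1/3$ for some $\tau$.*

*Proof.* Choose $\tau$ with $\tau\bar\theta_j\ge0$. Then $\tau\bar\varphi_j\le1/2$. Both $\theta$ and $\varphi$ change by at most $\epsilon$ along each edge. By (2), each differs from its mean by more than $1/4$ on at most a fraction $128\epsilon^2<1/4$ of the station. At least half of the sites therefore satisfy

$$
1+\tau\theta_a\ge3/4,\qquad 1-\tau\varphi_a\ge1/4.
$$

At these sites, (4) and Lemma 2.2 give $\mu_a^\tau\ge1/4-\gamma-\epsilon>0$. The corresponding inequality is tight up to $\epsilon$, so $v_a^\tau\ge3/4-\epsilon$. At all other sites, $v_a^\tau\ge-\epsilon$. Thus $\bar v_j^\tau\ge3/8-\epsilon\ge1/3$. ∎

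*Proof of Theorem 2.1.* We have $p=O(1+\epsilon K)$ and $N=O((1+\epsilon K)^2)$. The network has $O(Np^2\ell)$ vertices and the sensors have $O(p(N+K))$ nodes, which gives the dimension bound. The largest absolute sums occur in the column of $\theta_a$ and the row of $\varphi_a$, and are at most $10+4$. Property 2 is Lemma 2.1.

Suppose that a method of radius $K$ has residual at most $\epsilon$ on all four instances. In instance $x^{-\tau}_{\rm all}$, every site satisfies

$$
v_a^\tau\le1+\tau\theta_a+\epsilon\le2\epsilon.
$$

Lemma 2.2 then gives $2^{-h}w_j^\tau\le2\epsilon+\gamma$. The coordinate $w_j^\tau$ is at distance greater than $K$ from every entry that varies between the instances, so its value is the same in all four. Applying Lemma 2.2 again, we obtain in every instance

$$
\bar v_j^\tau\le2\epsilon+2\gamma\le3/20\qquad\text{for all }j,\tau.
$$

By Lemma 2.3, the numbers $\psi_j=\bar\theta_j+\bar\varphi_j$ satisfy $|\psi_j|>1/2$. Corresponding sites of consecutive stations are joined by $\ell+1$ edges, so

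$$
|\psi_{j+1}-\psi_j|\le2(\ell+1)\epsilon<1.
$$

All $\psi_j$ therefore have the same sign. In instance $x^\sigma_{\rm src}$, the sites of $S_0$ are forced, so $|\psi_0-2\sigma|\le2\epsilon$. Consequently $\psi_p$ has sign $\sigma$.

Finally, give each coordinate the position of its vertex, of the lower endpoint of its edge, or of the station of its sensor. Positions change by at most one along edges of the sparsity graph. The two instances $x^{\pm1}_{\rm src}$ differ only at position zero, while $S_p$ has position $p\ell>K$. Hence $\psi_p$ is the same in both, a contradiction. ∎

*Proof of the lower bound in Theorem 1.1.* Take $\epsilon=c_1\min\{1,d^{1/3}/K^{4/3}\}$ with $c_1\le1/40$. Since $K\le d$, we have $1/\epsilon\le K/c_1$. The dimension in Theorem 2.1 is thus

$$
O(\epsilon^3K^4+1/\epsilon)=O(c_1^3d+K/c_1).
$$

This is at most $d$ if we choose $c_1$, and then $c_0$, small enough. Add isolated variables to reach dimension $d$. Multiply $A$ by $\Lambda/14$ and $x$ by $\Lambda R/28$. Since $C$ and $Z$ are cones, solutions scale by $R/2$ and residuals by $\Lambda R/28$. ∎

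### 2.3 Adaptive and implicit steps

Norms, inner products, and line searches are not local operations. They nevertheless do not help.

**Corollary 2.1.** *Consider the direct sum of the four instances in Theorem 2.1. A computation starts from $0$ and $x$. It forms new vectors by multiplying earlier ones by $M$ or $M^T$, at most $K$ times in total, or by applying functions to the entries of earlier vectors, coordinate by coordinate. The functions may be chosen with full knowledge of the instance, provided that the four copies of each coordinate use the same function. Then every vector produced has residual greater than $\epsilon$.*

*Proof.* Fix the functions used in the run. On one block, they define a method of radius $K$. Its outputs on the four instances are the four blocks of the computed vector. Theorem 2.1 applies. ∎

The corollary concerns a single LP. It covers adaptive step sizes, primal weights, restarts, and conjugate gradient inner loops, with $K$ counting all matrix products.

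**Remark 2.1 (ADMM).** The bound extends to the ADMM iteration of [18, 22] with scalar penalties, at the cost of larger absolute constants. First write the sign constraints as rows. Whenever two distinct columns have inner product $t\ne0$, append $|t|$ rows $z_j-\operatorname{sign}(t)z_k$. Then append single-variable rows until all columns have equal norm. Give the appended rows the interval $\mathbf R$, which forces their multipliers to vanish.

The distances between old coordinates and the two facts preceding Lemma 2.2 are unchanged. Now $A^TA$ is a multiple of the identity, so the linear solve in ADMM is elementwise.

**Remark 2.2 (Approximate complementarity).** Let $s^+=(I+\Gamma/\Lambda)^{-1}(s-(Ms+x)/\Lambda)$. Then $(\Lambda I-M)(s-s^+)\in F(s^+,x)$, so $\operatorname{res}(s^+,x)\le2\Lambda\|s-s^+\|_\infty$. Computing $s^+$ adds one to the radius. The lower bound therefore also holds, up to constants, for the fixed-point residual $\Lambda\|s-s^+\|_\infty$, which does not require exact complementarity.

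## 3 Matching upper bound

We scale so that $\Lambda=R=1$ and absorb $x_i$ into the graph $\Gamma_i\subset\mathbf R^2$. The task is to find $(s,u)$ with $(s_i,u_i)\in\Gamma_i$ for all $i$ and $\|Ms+u\|_\infty$ small. The proof allows arbitrary maximal monotone graphs, so it also covers $\ell_1$ penalties and fixed warm starts. We write $B_t(U)$ for the set of coordinates within distance $t$ of a set $U$.

We first blend exact local solutions, leaving a small total violation of complementarity. We then remove this violation by corrections of limited range.

### 3.1 Preliminaries

The first lemma is the standard ball-growing decomposition [14].

**Lemma 3.1.** *Let $L\ge1$ be an integer and $J=\lfloor\log_2d\rfloor+1$. The coordinates can be partitioned into classes $V_1,\dots,V_J$, each a union of clusters. Points in one cluster are at distance at most $12LJ$, and distinct clusters of one class are at distance greater than $6L$.*

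*Proof.* Let $W$ be the set of unassigned coordinates. Pick $i\in W$ and the least integer $t\ge0$ with

$$
|W\cap B_{6L(t+1)}(i)|\le2|W\cap B_{6Lt}(i)|.
$$

Then $t\le\log_2d$. Make $W\cap B_{6Lt}(i)$ a cluster, delete the larger ball from $W$, and repeat until $W$ is empty. These clusters form one class and contain at least half of the unassigned coordinates. After $J$ classes, none remain. ∎

We measure violations of complementarity by the gap of Fitzpatrick [7],

$$
\operatorname{gap}_i(s,u)=\sup_{(s',u')\in\Gamma_i}-(s-s')(u-u'),\qquad (s,u)\in\mathbf R^2.
$$

By Minty's theorem [2], the maximal monotone subsets of $\mathbf R^2$ are exactly the sets $\{(\Pi(t),t-\Pi(t))\mid t\in\mathbf R\}$ with $\Pi$ nondecreasing and $1$-Lipschitz. Taking $t=s+u$ gives $\operatorname{gap}_i(s,u)\ge(s-\Pi(t))^2$. The gap is therefore nonnegative and vanishes exactly on $\Gamma_i$.

The next lemma lets us postpone a violation while we repair others.

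**Lemma 3.2.** *Every $(\hat s,\hat u)\in\mathbf R^2$ lies on a maximal monotone graph on which $\operatorname{gap}_i\le\operatorname{gap}_i(\hat s,\hat u)$.*

*Proof.* Let $\Pi$ represent $\Gamma_i$. If the point lies on $\Gamma_i$, use that graph. Otherwise, after negating both coordinates if necessary, we may assume $\hat s<\Pi(\hat s+\hat u)$. Define

$$
\Pi'(t)=\min\{\Pi(t),\max\{\hat s,t-\hat u\}\}.
$$

This function is nondecreasing and $1$-Lipschitz, and the graph it represents contains $(\hat s,\hat u)$.

Consider a point $(s,u)$ of this graph outside $\Gamma_i$, and let $t=s+u$. Then $s\ge\hat s$, $u\le\hat u$, $s<\Pi(t)$, and $u>t-\Pi(t)$. By monotonicity, $\Gamma_i$ has no point with $s'<s$ and $u'>u$. Every positive term in the gap thus has $s'>s$ and $u'<u$. For such a term,

$$
(s'-s)(u-u')\le(s'-\hat s)(\hat u-u')\le\operatorname{gap}_i(\hat s,\hat u).\qquad∎
$$

### 3.2 Blending local solutions

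**Proposition 3.1.** *Let $x\in X_1$ and let $1\le\ell\le L$ be integers. A method of radius $36LJ$ produces $(\hat s,\hat u)$ with*

$$
\|M\hat s+\hat u\|_\infty\le\frac{2J}{\ell},\qquad \sum_i\operatorname{gap}_i(\hat s_i,\hat u_i)\le\frac{4J^3\ell d}{L^2}.
$$

*Proof.* For each cluster $U$, choose values $s_i\in[-1,1]$ on $B_{2L+1}(U)$ such that $(s_i,-(Ms)_i)\in\Gamma_i$ on $B_{2L}(U)$. The restriction of $s^\star$ shows that such values exist. We choose them by a fixed rule that reads only the data in this neighborhood.

Within a class $V_a$, these neighborhoods are disjoint. Assemble their values, extend by zero to $s^a\in[-1,1]^d$, and set $u^a=-Ms^a$. Then $(s_i^a,u_i^a)\in\Gamma_i$ on $B_{2L}(V_a)$.

We first bound the disagreement between classes $a$ and $a'$. Let $\Delta=s^a-s^{a'}$, and let $\chi_i$ be

$$
2-\max\{\operatorname{dist}(i,V_a),\operatorname{dist}(i,V_{a'})\}/L
$$

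clipped to $[0,1]$. It changes by at most $1/L$ along an edge. Since $M+M^T\succeq0$ and $|\Delta_i|\le2$,

$$
\begin{aligned}
\sum_i\chi_i^2\Delta_i(u_i^a-u_i^{a'})
&=-\sum_{i,j}\chi_i\chi_jM_{ij}\Delta_i\Delta_j-\sum_{i,j}\chi_i(\chi_i-\chi_j)M_{ij}\Delta_i\Delta_j\\
&\le4d/L.
\end{aligned}
$$

Every term on the left is nonnegative by monotonicity of $\Gamma_i$. Let $\kappa_i$ be the sum of $(s_i^a-s_i^{a'})(u_i^a-u_i^{a'})$ over all pairs $a<a'$ with $i\in B_L(V_a)\cap B_L(V_{a'})$. Then $\kappa_i\ge0$ and

$$
\sum_i\kappa_i\le2J^2d/L.
\tag{5}
$$

We next choose where to blend. Around each cluster $U$, consider the shells

$$
\{i\mid t\ell<\operatorname{dist}(i,U)\le(t+1)\ell\},\qquad t=0,\dots,\lfloor L/\ell\rfloor-1.
$$

Select the shell, with index $t_U$, on which the sum of $\kappa_i$ is smallest. It carries at most a fraction $2\ell/L$ of the sum over $B_L(U)$. By (5), the selected shells of all $J$ classes together carry at most $4J^3\ell d/L^2$.

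For each cluster $U$ of class $a$, define $\theta_i^a$ on $B_L(U)$ by clipping $t_U+1-\operatorname{dist}(i,U)/\ell$ to $[0,1]$. Set it to zero elsewhere. Then $\theta^a$ equals one on $V_a$, changes by at most $1/\ell$ along an edge, and is fractional only in selected shells. Define

$$
\omega_i^a=\theta_i^a\prod_{a'<a}(1-\theta_i^{a'}),\qquad (\hat s_i,\hat u_i)=\sum_a\omega_i^a(s_i^a,u_i^a).
$$

The weights $\omega_i^a$ give the law of the first success in independent trials with probabilities $\theta_i^a$. They sum to one because $i$ belongs to some class. Coupling the trials at adjacent $i,j$ gives $\sum_a|\omega_i^a-\omega_j^a|\le2J/\ell$. The residual bound follows from

$$
(M\hat s+\hat u)_i=\sum_jM_{ij}\sum_a(\omega_j^a-\omega_i^a)s_j^a.
$$

Outside the selected shells, one weight equals one and the gap is zero. For any $i$ and $(s',u')\in\Gamma_i$,

$$
\begin{aligned}
(\hat s_i-s')(\hat u_i-u')
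&=\sum_a\omega_i^a(s_i^a-s')(u_i^a-u')-\sum_{a<a'}\omega_i^a\omega_i^{a'}(s_i^a-s_i^{a'})(u_i^a-u_i^{a'})\\
&\ge-\kappa_i.
\end{aligned}
$$

Summing over the selected shells gives the gap bound.

There are two stages, computing local solutions and blending them. Each reads values within distance $12LJ+4L+2\le18LJ$. ∎

### 3.3 Restoring complementarity

We add an $\ell_1$ penalty on the correction, which acts as friction. A total gap $D$ can then move coordinates appreciably only within distance $O(\sqrt D/\eta)$, where $\eta$ is the penalty. The argument is a discrete form of the energy method for free boundaries [1].

**Proposition 3.2.** *Let $\eta>0$, and suppose that $(s,u)$ has total gap $D\le L^2\eta^2/16$. For any set $U$, there is a pair $(s',u')$ such that:*

1. *It equals $(s,u)$ outside $B_L(U)$, and the change depends only on the data and values in $B_L(U)$.*
2. *The gap vanishes on $U$ and does not increase at any coordinate.*
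3. *The vector $Ms+u$ changes by at most $\eta$ in each coordinate, and only on $B_{L+1}(U)$.*

*Proof.* Let $W=B_L(U)$. For $i\in U$, set $\Gamma_i'=\Gamma_i$. For $i\in W\setminus U$, let $\Gamma_i'$ be the graph through $(s_i,u_i)$ from Lemma 3.2. Consider the operator on $\mathbf R^W$ given by

$$
\Delta\mapsto M_{WW}\Delta+\Gamma'(s_W+\Delta)-u_W+\eta\,\partial\|\Delta\|_1.
$$

It is maximal monotone, since all but one of its maximal monotone summands have full domain. Each of its values $e$ satisfies $e^T\Delta\ge\eta\|\Delta\|_1-D$.

For every $\rho>0$, Minty's theorem gives a point at which the operator takes the value $-\rho\Delta$. These points satisfy $\|\Delta\|_1\le D/\eta$. Letting $\rho\to0$ and using closedness of the graph, we obtain a zero $\Delta$ with the same bound.

Extend $\Delta$ by zero and set $s'=s+\Delta$. On $W$, we have $(s_i',u_i')\in\Gamma_i'$ for

$$
u_i'=u_i-(M\Delta)_i-\eta\zeta_i,\qquad \zeta_i\in\partial|\Delta_i|.
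\tag{6}
$$

Set $u_i'=u_i$ elsewhere. Properties 1 and 2 follow, as does property 3 inside $W$. Outside $W$, the change is $(M\Delta)_i$. It therefore suffices to show that $m_L\le\eta$, where

$$
m_t=\sum_{\operatorname{dist}(i,U)\ge t}|\Delta_i|.
$$

For $i\in W\setminus U$, both the old and the new point lie on $\Gamma_i'$. Monotonicity and (6) give $\eta|\Delta_i|\le-\Delta_i(M\Delta)_i$. Sum this over the coordinates at distance at least $t\ge1$. The terms internal to that set have a nonpositive sum. The other terms join layers $t-1$ and $t$, and $|M_{ij}|\le1$. Hence

$$
\eta m_t\le(m_{t-1}-m_t)(m_t-m_{t+1})\le(m_{t-1}-m_{t+1})^2/4.
$$

Suppose that $m_L>\eta$. For $1\le t\le L-1$, we have $m_t\ge m_{t+1}>\eta$, and so

$$
m_{t-1}\ge m_{t+1}+2\sqrt{\eta m_{t+1}}\ge\left(\sqrt{m_{t+1}}+\sqrt\eta/2\right)^2.
$$

Applying this for odd $t$ gives $\sqrt{m_0}>(1+\lfloor L/2\rfloor/2)\sqrt\eta\ge L\sqrt\eta/4$. This contradicts $m_0\le D/\eta\le L^2\eta/16$. ∎

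*Proof of the upper bound in Theorem 1.1.* A residual of at most $2$ is attainable with radius zero. Choose the point $(s_i,-s_i)\in\Gamma_i$. Monotonicity with respect to $(s_i^\star,-(Ms^\star)_i)$ places $s_i$ between $s_i^\star$ and $(Ms^\star)_i$. Thus $\|s\|_\infty\le1$ and $\|Ms-s\|_\infty\le2$.

Now set

$$
L=\left\lfloor\frac{K}{54J^2}\right\rfloor,\qquad \ell=\left\lfloor\frac{L^{4/3}}{4Jd^{1/3}}\right\rfloor.
$$

If $\ell=0$, then $K^{4/3}=O(J^{11/3}d^{1/3})$ and the radius-zero method suffices. Otherwise $1\le\ell\le L$, because $L\le d$. With $\eta=1/\ell$, Proposition 3.1 gives a pair whose total gap is at most

$$
4J^3\ell d/L^2\le L^2\eta^2/16.
$$

Process the classes in order, applying Proposition 3.2 to all clusters of the current class. Their neighborhoods $B_{L+1}(U)$ are disjoint, so the corrections do not interact. Gaps never increase, so the hypothesis remains valid and repaired coordinates stay on their graphs.

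After $J$ classes, all gaps vanish and

$$
\|Ms+u\|_\infty\le\frac{2J}\ell+J\eta=\frac{3J}{\ell}=O\left(\frac{J^{14/3}d^{1/3}}{K^{4/3}}\right).
$$

Each class adds at most $18LJ$ to the radius. The total radius is at most $18LJ(J+2)\le54LJ^2\le K$. ∎

## 4 Methods with prescribed coefficients

Consider the LP with zero objective, free variables, and constraints $Az=b$. From a cold start, PDHG with prescribed scalar step sizes, momentum, anchors, or restarts satisfies

$$
b-Az^K=\pi(AA^T)b,\qquad \pi(0)=1,\quad\deg\pi\le K.
\tag{7}
$$

The polynomial $\pi$ depends only on the schedule, which may use $\|A\|_2$.

**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. For every method satisfying (7), every $K\ge1$, and every $d\ge16$, some instance of dimension at most $d$, with $\Lambda=3$ and $R=1$, satisfies*

$$
\|b-Az^K\|_\infty\ge c\min\left\{1,\frac{\sqrt d}{K\log^{3/2}d}\right\}.
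$$

*Proof.* Let $h=\lfloor\log_4d\rfloor-1$ and $\lambda_0=1/(2h+2)$. We first find $\lambda\in[\lambda_0/(2K),\lambda_0]$ with $|\pi(\lambda^2)|\ge1/2$. Let $E\ge1$ be the maximum of $|\pi|$ on $[0,\lambda_0^2]$. Markov's polynomial inequality gives $|\pi'|\le2K^2E/\lambda_0^2$ there. If the maximum is attained below $\lambda_0^2/(4K^2)$, then $|\pi(\lambda_0^2/(4K^2))|\ge E/2$. Otherwise we use the maximizer.

Write $\lambda=2\sin(\omega/2)$ with $0<\omega\le1/(h+1)$, and set $\zeta_t=\cos((h+1/2-t)\omega)$. For $0\le t\le h$, we have $\zeta_t\in[1/2,1]$. The cosine recurrence and $\zeta_{h+1}=\zeta_h$ give

$$
\zeta_t-\zeta_{t-1}=\lambda^2\sum_{k=t}^h\zeta_k,\qquad 1\le t\le h.
\tag{8}
$$

Place the variables on a complete $4$-ary tree of depth $h$. Each non-root node has the row $z_i-z_{\text{parent of }i}/2$. The root has the row $\alpha z_{\rm root}$, where $\alpha>0$ and

$$
\alpha^2=\frac{\lambda^2}{\zeta_0}\sum_{k=0}^h\zeta_k\le(2h+2)\lambda^2\le1.
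$$

Add one decoupled variable with coefficient $3$, so that $\|A\|_2=3$ regardless of $\lambda$. Take $b=A\mathbf 1$. Then $(\mathbf 1,0)$ is a primal-dual solution.

Let $v_i=2^{-t}\zeta_t$ at depth $t$, with $v_i=0$ on the extra variable. By (8), $A^TAv=\lambda^2v$ and

$$
\|Av\|_1\le\lambda\sqrt{2h+2}+\lambda^2\sum_{t=1}^h2^t(h-t+1)\le\lambda\sqrt{2h+2}+2^{h+2}\lambda^2.
$$

The leaves give $\mathbf 1^Tv\ge2^{h-1}$. Taking the inner product of (7) with $Av$, we obtain

$$
\|b-Az^K\|_\infty\ge\frac{|\pi(\lambda^2)|\,\lambda^2\,\mathbf 1^Tv}{\|Av\|_1}\ge\frac{2^{h-2}\lambda}{\sqrt{2h+2}+2^{h+2}\lambda}.
$$

The claim follows from $\lambda\ge1/(4K(h+1))$ and $2^h\ge\sqrt d/4$. ∎

## 5 Conclusion

For LPs and convex QPs with bounded row sums and a bounded solution, the optimal $\ell_\infty$ residual of a local method is $\min\{1,d^{1/3}/K^{4/3}\}$, up to logarithmic factors, when $K\le c_0d$. A dimension-free guarantee for this stopping rule must therefore use nonlocal operations or more information about the family, as verification does.

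The lower bound does not cover arbitrary presolve or dense preconditioners, and its parameter set is finite rather than convex. The upper bound uses local feasibility problems that may be expensive. It remains open whether $d^{1/2-\Omega(1)}$ iterations suffice when each consists only of matrix-vector products and cheap elementwise steps.
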